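# Offset-free Koopman Tracking Control with Finite-memory Encoders: A Topological Criterion and Memory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based tracking model predictive control (KTMPC) steers a nonlinear plant with one fixed linear model and leaves all nonlinearity to an encoder. Its tracking error is usually bounded by a modeling error that, in general, cannot be removed. We determine when some encoder removes the tracking error. We consider smooth plants with $m$ inputs, $m$ outputs and a smooth family of stabilizable steady states over a compact connected region of references. Encoders are continuously differentiable and read finitely many past states and inputs, but not the reference. With inactive constraints, a KTMPC that tracks every reference with zero offset and local exponential stability exists if and only if the steady-state gain is null-homotopic as a map into the invertible matrices. Linear observers and integral action do not change this criterion. When it holds, one past sample suffices for $m=1$ and nine suffice for every $m\ge3$. For $m=2$, the memory needed equals the number of turns of the inverse gain, up to the state dimension. For convex regions of strictly admissible steady states, we also construct a low-gain constrained KTMPC. From any compact set that a smooth feedback steers safely and exponentially to one of these steady states, it is recursively feasible and converges to the optimal reachable output of the true plant.

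## I. Introduction

Many nonlinear control designs now start from a learned change of variables. An encoder, often a neural network [1], maps the measurements into a space where a linear model is fitted. This approach draws on Koopman operator theory, and it turns model predictive control (MPC) into a convex program [2]. The encoder may read the current state alone or a window of past data.

Tracking is a demanding test of this idea, because one linear model must serve a continuum of operating points. MPC for tracking handles changing references by optimizing over an artificial steady state [3], [4]. Wang, Yang, Pu and Manzie [5] combined it with Koopman linear models to obtain KTMPC. They state convergence to a neighborhood whose size is set by the modeling error, and exact convergence for a perfect model. They suggest that larger networks will track better, and they leave the roles of network size and architecture open.

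Perfect models have since been shown to be rare. They require a special cascade structure [6], and in continuous time a mild controllability condition forces the plant to be affine [7]. For inexact models, local stability at a single target follows from a small proportional error [8] or from first-order matching [9]. Disturbance estimators remove the offset when the loop converges [10], [11]. Online relinearization gives tracking guarantees but abandons the fixed model [12]. To our knowledge, no earlier result identifies the plants for which *some* encoder makes KTMPC track *all* references exactly.

The main contribution of this paper is to identify them among smooth square plants with stabilizable steady states, for $C^1$ encoders of finite memory that do not read the reference.

1. Locally exponentially stable, offset-free tracking with inactive constraints is possible exactly when the steady-state gain is null-homotopic (Theorem 1).
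2. Nine past samples then suffice, unless the plant has exactly two inputs. For two inputs there is no plant-independent bound, and we find the least memory up to the state dimension (Theorem 2).
3. For convex, strictly admissible reference regions and safely stabilizable initial states, one more sample gives a constrained KTMPC with zero offset. Approximating its encoder by a network gives an offset at most proportional to the approximation error (Theorem 3).
4. For two inputs, a gain that winds along a closed curve, or a sufficiently short memory, gives a positive error floor that is independent of network size. This applies to loops that settle at stable steady states depending continuously on the reference (Theorem 4).

The positive results prove existence. They use the plant model and make no claim about a training algorithm.

The criterion is a higher-dimensional relative of the determinant sign condition for integral control [13]. Homotopy arguments are classical in the stabilization of a single set; see [14]. Our constructions use low-gain regulators [15], extended linearization [16] and the reference governor principle [17]. The exceptional role of $2\times2$ real matrices is known from Vaserstein's factorization theorem [18], which rests on the bounded homotopies of Calder and Siegel [19].

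Section II states the problem, and Section III describes the controllers. Section IV contains the analysis, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

*Notation.* Smooth means $C^\infty$, and $\partial g$ is the Jacobian of $g$. We write $\|\cdot\|$ for the Euclidean and induced norms, $C^\dagger$ for the pseudoinverse, and $\oplus,\ominus$ for the Minkowski sum and Pontryagin difference. The first unit vector is $\mathbf e$. A matrix is *positive stable* if all its eigenvalues have positive real part. A continuous map into the group $GL(m)$ of invertible real matrices is *null-homotopic* if it can be deformed within $GL(m)$ to a constant. Arguments of planar vectors refer to the identification $\mathbb R^2=\mathbb C$.

## II. Problem Statement and Preliminaries

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$ and smooth $f$. The constraints are $x\in\mathcal X$ and $u\in\mathcal U$, where both sets are compact and convex. The region $\mathcal Y\subset\mathbb R^m$ of references is the closure of a nonempty, bounded, connected open set.

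### A. Steady Manifold and Steady-state Gain

**Assumption 1 (Stabilizable Steady Manifold).** On an open set $\mathcal O\supset\mathcal Y$ there are smooth maps $x_e,u_e$ with

$$f(x_e(y),u_e(y))=x_e(y),\qquad Cx_e(y)=y.$$

The linearization $(A_y,B_y)$ of $f$ at each of these steady states is stabilizable.

The inequality

$$\begin{bmatrix}P&A_yP+B_yZ\\(A_yP+B_yZ)^\top&P\end{bmatrix}\succ0$$

certifies that $ZP^{-1}$ is stabilizing. It is convex in $(P,Z)$ and open in $y$. A partition of unity therefore gives a smooth gain $K_y$ for which $\bar A_y:=A_y+B_yK_y$ is Schur. At one chosen point, $K_y$ may equal any prescribed stabilizing gain. Fix such a family and define

$$G(y):=C(I-\bar A_y)^{-1}B_y,\qquad M(y):=\partial u_e(y)-K_y\,\partial x_e(y).$$

Differentiating the identities in Assumption 1 gives

$$(I-\bar A_y)\,\partial x_e=B_yM,\qquad GM=I.\tag{2}$$

Thus the *steady-state gain* $G$ maps $\mathcal Y$ into $GL(m)$. Its homotopy class does not depend on $K_y$, since convexity also connects any two gain families. If $\mathcal Y$ is convex, then $G$ is null-homotopic.

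If $m=2$ and $G$ is null-homotopic, then $M(y)\mathbf e$ has a continuous argument $\theta:\mathcal Y\to\mathbb R$. We set

$$\Theta:=\max_{\mathcal Y}\theta-\min_{\mathcal Y}\theta,$$

so that $\Theta/2\pi$ counts the turns of the inverse gain.

### B. Koopman Linear Model with Memory

An encoder of memory $d\ge0$ is a $C^1$ map $\psi$, with values in some $\mathbb R^{n_z}$, of the history

$$h(k)=\big(x(k),\,x(k-1),u(k-1),\,\dots,\,x(k-d),u(k-d)\big).$$

A general history is written $h=(x_0,x_1,u_1,\dots,x_d,u_d)$. The constant history at the steady state with output $y$ is $h_e(y)$. The encoders of [5] have $d=0$.

The nominal model is $\bar z^+=A\bar z+B\bar u$, with decoder $\bar x=C_x\bar z$. Its error along a trajectory is

$$w(k):=\psi(h(k+1))-A\psi(h(k))-Bu(k).$$

## III. Koopman-based Tracking MPC

### A. Formulation

Given a reference $y_t$, a horizon $N$ and weights $Q,R,S\succ0$, KTMPC solves

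$$\min\ \|y_s-y_t\|_S^2+\sum_{j=0}^{N-1}\Big(\|\bar z(j)-z_s\|_Q^2+\|\bar u(j)-u_s\|_R^2\Big)\tag{3a}$$

subject to, for $0\le j<N$,

$$\begin{aligned}&\bar z(0)=\psi(h(k)),\qquad\bar z(j+1)=A\bar z(j)+B\bar u(j),\\&\bar z(N)=z_s=Az_s+Bu_s,\qquad y_s=CC_xz_s,\end{aligned}\tag{3b}$$

$$\begin{aligned}&(C_x\bar z(j),\bar u(j))\in\tilde{\mathcal X}(j)\times\tilde{\mathcal U}(j),\\&(C_xz_s,u_s)\in\tilde{\mathcal X}(N)\times\tilde{\mathcal U}(N),\end{aligned}\tag{3c}$$

$$y_s\in\operatorname{conv}\mathcal Y.\tag{3d}$$

It applies the first optimal input. For a tube gain $K$ and an error set $\mathcal W$, the tightened sets are

$$\tilde{\mathcal X}(j)=\mathcal X\ominus C_x\bigoplus_{i<j}(A+BK)^i\mathcal W,\qquad\tilde{\mathcal U}(j)=\mathcal U\ominus K\bigoplus_{i<j}(A+BK)^i\mathcal W.$$

This is the problem of [5], without decoder error and with (3d) added as in [4].

### B. Lifted Linear Controllers and Exact Tracking

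We consider designs for which (3a)–(3b) has a unique minimizer. That minimizer is linear in $(\psi(h),y_t)$. We call the resulting feedback the *unconstrained law*. KTMPC applies it whenever (3c)–(3d) are inactive.

The unconstrained law is the case $n_c=0$ of a *lifted linear controller*

$$\begin{aligned}\xi^+&=A_c\xi+B_c\psi(h)+E_cy_t,\qquad\xi\in\mathbb R^{n_c},\\u&=C_c\xi+D_c\psi(h)+F_cy_t.\end{aligned}\tag{4}$$

This class includes integrators and linear disturbance observers. The closed-loop state is $(h,\xi)$.

**Definition 1.** The controller (4) *settles with offset* $\varepsilon$ if there is a continuous map $\phi:\mathcal Y\to\mathcal O$ with the following property. For every constant $y_t\in\mathcal Y$, we have $\|\phi(y_t)-y_t\|\le\varepsilon$, and the closed loop has a locally exponentially stable equilibrium with $x=x_e(\phi(y_t))$ and $u=u_e(\phi(y_t))$. The controller is *exact* if it settles with offset zero. A KTMPC is exact if its unconstrained law is exact.

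The definition imposes no accuracy on the model. Our negative results therefore hold for every training method.

**Lemma 1.** Let Assumption 1 hold. Every law $u=\alpha(h)+Ly_t$, with $\alpha$ smooth and $L$ invertible, is the unconstrained law of a KTMPC with the same memory, $n_z=n+m$ and a Schur matrix $A$.

*Proof.* The matrix $C$ has full row rank because $C\,\partial x_e=I$. Put

$$Q_x:=C^\top C+I-C^\dagger C\succ0.\tag{5}$$

Take $\psi=(x,a)$ with $a=\alpha(h)-LCx$, the decoder $C_x=[I\ \ 0]$, and the model

$$\bar x^+=\tfrac12C^\dagger L^{-1}(\bar u-\bar a),\qquad\bar a^+=0.$$

Let $N=1$, $Q=\operatorname{diag}(Q_x,I)$ and $R=S=I$. Then (3b) gives $z_s=(C^\dagger y_s,0)$, $u_s=2Ly_s$ and $\bar u(0)=a+u_s$. Up to a constant, the cost is $\|Cx-y_s\|^2+\|y_s-y_t\|^2$. Hence $y_s=(Cx+y_t)/2$ and $\bar u(0)=\alpha(h)+Ly_t$. ∎

The model in Lemma 1 need not be a good predictor. Theorem 3 provides one that is accurate in closed loop.

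## IV. Analysis of Closed-loop Properties

### A. Homotopies, Factorizations and Feedback Laws

A stable closed loop produces a homotopy of the gain, through its transfer matrix evaluated on a real interval.

**Lemma 2.** Let Assumption 1 hold, let (4) settle with map $\phi$, and put $\nu=n+n_c+d$. There are a constant matrix $L$, a $C^1$ map $\beta:\mathcal O\to\mathbb R^m$ and a continuous map $\Delta:\mathcal O\times[0,1]\to\mathbb R^{m\times m}$ such that

$$\beta(\phi(y_t))=Ly_t,\qquad\Delta(y,0)=I,\qquad\Delta(y,1)M(y)=\partial\beta(y).\tag{6}$$

For $y\in\phi(\mathcal Y)$, the matrix $\Delta(y,\zeta)$ is invertible for all $\zeta\in[0,1]$. If also $m=2$ and $v\ne0$, the argument of $\Delta(y,\zeta)v$ changes by at most $\nu\pi$ between $\zeta=0$ and $\zeta=1$.

*Proof.* The closed-loop Jacobian is Schur at each equilibrium in Definition 1. If $A_cv=\lambda v$ and $C_cv=0$ with $v\neq0$, then $(0,v)$ is an eigenvector of that Jacobian. Hence $(C_c,A_c)$ is detectable. Choose $H$ such that $A_o=A_c-HC_c$ is Schur, and put $B_o=B_c-HD_c$ and $E_o=E_c-HF_c$. Then (4) implies

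$$\xi^+=A_o\xi+Hu+B_o\psi(h)+E_oy_t.\tag{7}$$

Define

$$W(\zeta)=\zeta C_c(I-\zeta A_o)^{-1},\qquad V=I-WH,\qquad Z=D_c+WB_o,$$

$$L=F_c+W(1)E_o,\qquad\beta(y)=V(1)u_e(y)-Z(1)\psi(h_e(y)).$$

Eliminating $\xi$ at an equilibrium gives $\beta(\phi(y_t))=Ly_t$. Next, set

$$\hat x=\zeta(I-\zeta\bar A_y)^{-1}B_y,\qquad\hat u=I+K_y\hat x,\qquad\hat h=(\hat x,\zeta\hat x,\zeta\hat u,\dots,\zeta^d\hat x,\zeta^d\hat u),$$

$$\Delta(y,\zeta)=V(\zeta)\hat u-Z(\zeta)\,\partial\psi(h_e(y))\,\hat h.$$

At $\zeta=0$ this is $I$. At $\zeta=1$, (2) gives $\hat uM=\partial u_e$ and $\hat hM=\partial h_e$. This proves (6).

Suppose that $\Delta(y,\zeta)v=0$ with $y\in\phi(\mathcal Y)$ and $0<\zeta\le1$. Consider the perturbation

$$\tilde h=\hat hv,\qquad\tilde\xi=\zeta(I-\zeta A_o)^{-1}(H\hat u+B_o\,\partial\psi\,\hat h)v.$$

It produces the input perturbation $C_c\tilde\xi+D_c\,\partial\psi\,\tilde h=\hat uv$. By (7) and the identity $A_y\hat x+B_y\hat u=\zeta^{-1}\hat x$, the Jacobian maps $(\tilde h,\tilde\xi)$ to $\zeta^{-1}(\tilde h,\tilde\xi)$. The Jacobian is Schur, so the perturbation is zero. Thus $\hat xv=0$ and $\hat uv=0$, which gives $v=0$.

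Finally, $\det(I-\zeta A_o)\det(I-\zeta\bar A_y)$ is positive on $[0,1]$. Its product with $\Delta(y,\zeta)v$ is a polynomial in $\zeta$ of degree at most $\nu$. For $m=2$, this is a complex polynomial with no zero in $[0,1]$. Each of its linear factors changes argument by less than $\pi$ on that interval. ∎

For the converse, we cut a homotopy into positive stable factors and spend one past sample on each factor. Define

$$\bar d:=\begin{cases}1,&m=1,\\\lfloor\Theta/2\pi\rfloor+2,&m=2,\\9,&m\ge3.\end{cases}\tag{8}$$

**Lemma 3.** Let $M:\mathcal Y\to GL(m)$ be any null-homotopic map, and compute $\bar d$ from it. There are a constant $L_0\in GL(m)$ and continuous maps $P_1,\dots,P_{\bar d}$ with positive stable values such that $P_1\cdots P_{\bar d}\,M=L_0$ on $\mathcal Y$.

*Proof.* See Appendix A. ∎

For $m\ge3$, a bound that depends only on $m$ already follows from [18]. We give a direct proof to obtain an explicit number.

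**Lemma 4.** Let Assumption 1 hold, and let $\beta_0:\mathcal O\to\mathbb R^m$ be smooth. Suppose that $P_1\cdots P_dM=\partial\beta_0$ on $\mathcal Y$, where $d\ge1$ and the $P_i$ are continuous and positive stable. Then there are $\tau>0$, a smooth $\alpha$ of memory $d$ and a compact neighborhood $\mathcal Y'$ of $\mathcal Y$ such that

$$u=\alpha(h)+\tau^d\beta_0(r)$$

makes $h_e(r)$ a locally exponentially stable equilibrium for every constant $r\in\mathcal Y'$.

*Proof.* Approximate $P_1,\dots,P_{d-1}$ on $\mathcal Y$ by polynomial maps, and redefine $P_d$ by the product identity. All factors are then smooth and positive stable on an open set containing a compact neighborhood $\mathcal Y'$ of $\mathcal Y$. Choose $\tau$ so small that every $I-\tau P_i(y)$ is Schur on $\mathcal Y'$. Put $\beta=\tau^d\beta_0$ and

$$\Gamma_y(\zeta)=\prod_{i=1}^d\big(I-\zeta(I-\tau P_i(y))\big)=I+\sum_{i=1}^d\Gamma_i(y)\zeta^i.$$

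Then $\Gamma_y(1)M=\partial\beta$, and $\det\Gamma_y(\zeta)\ne0$ for complex $|\zeta|\le1$. Define the linear map

$$J_yh=K_yx_0-\sum_{i=1}^d\Gamma_i(y)(u_i-K_yx_i).$$

It satisfies

$$J_y\,\partial h_e=K_y\,\partial x_e-(\Gamma_y(1)-I)M=\partial u_e-\partial\beta.\tag{9}$$

Now set

$$\alpha(h)=u_e(y)-\beta(y)+J_y(h-h_e(y)),\qquad y=Cx_0,$$

and extend it by a smooth cutoff in $y$ that equals one near $\mathcal Y'$. We have $\alpha(h_e(r))+\beta(r)=u_e(r)$, so $h_e(r)$ is an equilibrium. By (9), the terms from differentiating through $y=Cx_0$ cancel there. Hence $\partial\alpha(h_e(r))=J_r$.

In the linearized loop, $v=\tilde u-K_r\tilde x$ therefore obeys

$$v(k)+\sum_{i=1}^d\Gamma_i(r)v(k-i)=0,\qquad\tilde x^+=\bar A_r\tilde x+B_rv.$$

All solutions decay exponentially. ∎

### B. Theoretical Results

We begin with the characterization.

**Theorem 1 (Existence of Exact Controllers).** Under Assumption 1, the following statements are equivalent.

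(a) The steady-state gain $G:\mathcal Y\to GL(m)$ is null-homotopic.

(b) Some KTMPC with a smooth encoder of finite memory is exact.

(c) Some lifted linear controller (4), of any order and with any $C^1$ encoder of finite memory, is exact.

In (b), one can take $n_z=n+m$ and memory $\bar d$.

*Proof.* If (a) holds, then $M=G^{-1}$ is null-homotopic. Apply Lemma 3, then Lemma 4 with $\beta_0(y)=L_0y$, and then Lemma 1. This gives (b), which is a special case of (c).

If (c) holds, Lemma 2 applies with $\phi$ the identity. Then $\partial\beta=L$ in the interior of $\mathcal Y$, and by continuity on all of $\mathcal Y$. Hence $\Delta(\cdot,\zeta)M$ is a homotopy in $GL(m)$ from $M$ to the constant $L$. ∎

**Theorem 2 (Memory).** Let Assumption 1 hold and let $G$ be null-homotopic. The least memory $d^*$ of an exact KTMPC satisfies $d^*\le1$ if $m=1$ and $d^*\le9$ if $m\ge3$. If $m=2$, then

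$$\frac{\Theta}{2\pi}-n\ \le\ d^*\ \le\ \frac{\Theta}{2\pi}+2,$$

and every exact controller (4) has $d+n_c\ge\Theta/2\pi-n$.

*Proof.* The upper bounds follow from Theorem 1 and (8). For $m=2$, continue $\theta$ to an argument of $\Delta(y,\zeta)M(y)\mathbf e$ on $\mathcal Y\times[0,1]$. At $\zeta=1$ it is a continuous argument of $L\mathbf e$. Since $\mathcal Y$ is connected, it is a constant $\theta_L$ there. Lemma 2 gives $|\theta(y)-\theta_L|\le\nu\pi$, so $\Theta\le2\pi(n+n_c+d)$. ∎

We now turn to constraints, large transients and model accuracy.

**Assumption 2 (Safe Start).** The region $\mathcal Y$ is convex, and $(x_e(y),u_e(y))\in\operatorname{int}(\mathcal X\times\mathcal U)$ for all $y\in\mathcal Y$. For one $y^\circ\in\mathcal Y$, with steady pair $(x^\circ,u^\circ)$, a smooth feedback $\kappa$ satisfies $\kappa(x^\circ)=u^\circ$ and makes $x^\circ$ locally exponentially stable. Its trajectories from a compact set $\mathcal X_0$ converge to $x^\circ$, with $(x,\kappa(x))\in\operatorname{int}(\mathcal X\times\mathcal U)$ throughout.

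Under this assumption we choose $K_{y^\circ}=\partial\kappa(x^\circ)$. Let $\Pi$ be the Euclidean projection onto $\mathcal Y$. Then $\Pi(y_t)$ is the optimal reachable steady output of the true plant within $\mathcal Y$.

**Theorem 3 (Recursive Feasibility and Offset-free Convergence).** Let Assumptions 1 and 2 hold, let $\mathcal R\subset\mathbb R^m$ be bounded, and let $\bar w>0$. There is a KTMPC (3) with a smooth encoder of memory $\bar d+1$, an exact decoder $x=C_x\psi$, and a ball $\mathcal W$ of radius at most $\bar w$, with the following properties. Start from any $x(0)\in\mathcal X_0$, with the past samples initialized to $(x^\circ,u^\circ)$, and apply any reference sequence in $\mathcal R$.

(i) Problem (3) is always feasible, and $(x(k),u(k))\in\mathcal X\times\mathcal U$ for all $k$.

(ii) The modeling error satisfies $w(k)\in\mathcal W$ for all $k$. It is zero at every steady pair $(x_e(y),u_e(y))$ with $y\in\mathcal Y$.

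(iii) If the reference is eventually equal to $y_t$, then $x(k)$ converges exponentially to $x_e(\Pi(y_t))$.

(iv) There are $c,\epsilon_1>0$ with the following property. Replace $\psi$ by any function within $\epsilon\le\epsilon_1$ of it on all histories with entries in $\mathcal X$ and $\mathcal U$. Then (i) still holds, and $\limsup_k\|y(k)-\Pi(y_t)\|\le c\epsilon$ for references eventually equal to $y_t$.

*Proof.* See Appendix B. ∎

**Remark 1.** Part (iv) needs only uniform approximation on a compact set, so it covers ReLU networks. Under Assumptions 1 and 2, sufficiently large networks can thus achieve any tracking accuracy, as anticipated in [5], provided that they read enough past samples. The construction uses a small offset weight, so transitions can be slow. The set $\mathcal W$ bounds the error along closed-loop trajectories only.

**Remark 2.** Unlike in [5], the pair $(A,B)$ in Theorem 3 is not stabilizable, and $A+BK$ is only power bounded. This cannot be avoided when the steady manifold is curved. By (ii), every $(\psi(h_e(y)),u_e(y))$ lies in $\ker[A-I\ \ B]$. For a stabilizable pair this kernel has dimension $m$, so the linear decoder would place all steady pairs in an $m$-dimensional subspace.

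For two inputs, the obstructions persist when a small offset is allowed. The winding number of $G$ along a closed curve means that of its first column.

**Theorem 4 (Error Floor).** Let Assumption 1 hold with $m=2$. There is $\varepsilon_0>0$, independent of the controller and its encoder, such that no controller (4) settles with offset $\varepsilon_0$ in either of these cases:

(a) $G$ has nonzero winding number along a closed curve in $\operatorname{int}\mathcal Y$;

(b) $G$ is null-homotopic and $\Theta>2\pi(n+n_c+d+3)$.

*Proof.* See Appendix C. ∎

The homotopy obstruction arises because the reference enters (4) linearly. Encoding the reference removes it.

**Corollary 1 (Encoded References).** Under Assumption 1 alone, there is a smooth encoder $\psi$ of finite memory, with values in $\mathbb R^m$, such that

$$u=u_e(y_t)+\psi(h)-\psi(h_e(y_t))$$

makes $h_e(y_t)$ locally exponentially stable for every $y_t\in\mathcal Y$. Memory nine suffices if $m\ge3$.

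*Proof.* By Phillips' submersion theorem [20], every continuous map from an open subset of $\mathbb R^m$ to $GL(m)$ is homotopic to the Jacobian of a smooth local diffeomorphism into $\mathbb R^m$. Choose $\beta_1$ with $\partial\beta_1$ homotopic to $M$ on $\mathcal O$. Apply Lemma 3 to the null-homotopic map $M(\partial\beta_1)^{-1}$. Then apply Lemma 4 with $\beta_0=L_0\beta_1$, and take $\psi=\alpha$. ∎

## V. Examples

Consider an omnidirectional vehicle whose heading follows a prescribed direction field $\vartheta(x)$. Its inputs are the forward and sideways displacements:

$$x^+=x+\operatorname{Rot}(\vartheta(x))\,u,\qquad y=x\in\mathbb R^2.\tag{10}$$

Here $x_e(y)=y$ and $u_e=0$. The choice $K_y=-\operatorname{Rot}(-\vartheta(y))$ gives $G(y)=\operatorname{Rot}(\vartheta(y))$. The nonlinear law $u=\operatorname{Rot}(-\vartheta(x))(y_t-x)$ reaches any reference in one step, so the limitations below come from the controller structure.

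### A. A Closed Circuit

Let $\mathcal Y$ be a band around a smooth simple closed track, with the heading tangent to the track. The heading makes one full turn per lap, so $G$ has winding number $\pm1$.

By Theorem 1, no controller (4) is exact, whatever its memory, order or lifted dimension. By Theorem 4, none can settle with an offset below a fixed positive level. Corollary 1 restores local exact tracking.

The same conclusions hold for $x^+=x+xu$, in complex notation, on an annulus around the origin. This plant is its own exact *bilinear* Koopman model.

### B. A Convex Workspace

Let $\mathcal Y=[0,1]^2$ and $\vartheta(x)=\omega\,\mathbf e^\top x$ with $\omega>0$. Then $\Theta=\omega$, and Theorem 2 gives

$$\Big|d^*-\frac{\omega}{2\pi}\Big|\le2.$$

Memoryless encoders already fail for $\omega\ge\pi$. Indeed, exactness of $u=\alpha(x)+Ly_t$ forces $\alpha(x)=-Lx$ on $\mathcal Y$. The Jacobian $I-\operatorname{Rot}(\vartheta)L$ can be Schur only if $\operatorname{tr}(\operatorname{Rot}(\vartheta)L)>0$. This cannot hold at both $\vartheta=0$ and $\vartheta=\pi$.

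Now append an independent integrator, with its own input and a reference in $[0,1]$. The enlarged plant has $m=3$, so nine past samples suffice for every $\omega$. An actuator with no physical effect on the vehicle thus replaces an arbitrarily long memory.

## VI. Conclusions

For smooth square plants with stabilizable steady states, the homotopy class of the steady-state gain decides whether a $C^1$ encoder of finite memory can make KTMPC locally exact. When it can, nine past samples suffice except for two inputs, where the memory grows with the turning of the gain. On convex regions with a safe start, one more sample gives constraint satisfaction and zero offset, with a model that is accurate in closed loop.

The lower bounds do not cover nonsmooth encoders, persistent oscillations, or constraints that remain active at steady state. Plants with unstabilizable linearizations, including the unicycle of [5], fall outside Assumption 1. These cases remain open, as does the design of training losses that find the encoders constructed here.

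## Appendix A: Proof of Lemma 3

**(i) One input.** Take $L_0=\operatorname{sign}M$ and $P_1=1/|M|$.

**(ii) Two inputs.** Let $q=\lfloor\Theta/2\pi\rfloor+1$, and let $\theta_0$ be the midpoint of the range of $\theta$. For $0\le j\le q$, let $a_j(y)$ be the unit vector with argument $\theta(y)+\frac jq(\theta_0-\theta(y))$. Consecutive arguments differ by less than $\pi$. Hence

$$T_j=I+\frac{(a_j-a_{j-1})(a_j+a_{j-1})^\top}{1+a_j^\top a_{j-1}}$$

is continuous in $y$. It maps $a_{j-1}$ to $a_j$, and both its eigenvalues equal one.

The first column of $M'=T_q\cdots T_1M$ is a positive multiple of the constant vector $a_q$. Let $L_0$ be the orthogonal matrix with first column $a_q$ whose determinant has the sign of $\det M$. Then $L_0^{-1}M'$ is upper triangular with positive diagonal. Therefore $L_0(M')^{-1}$ is positive stable. Together with $T_q,\dots,T_1$, it gives the $q+1$ required factors.

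**(iii) Three or more inputs.** Fix $y_0\in\mathcal Y$ and put $L_0=M(y_0)$. Take the polar decomposition $L_0M^{-1}=O\Sigma$. The map $O:\mathcal Y\to SO(m)$ is homotopic to the constant $I$.

For $g\in SO(m)$, let $|g|$ be the largest angle between a unit vector $v$ and $gv$. This function is Lipschitz and subadditive, and $|e^X|=\|X\|$ for skew-symmetric $X$ with $\|X\|\le\pi$.

It suffices to find a continuous factorization $O=O_1\cdots O_9$ with $|O_i|<\pi/2$. Then $O_i+O_i^\top\succ0$, so each $O_i$ is positive stable. So is $O_9\Sigma$, because it is similar to $\Sigma^{1/2}O_9\Sigma^{1/2}$. We obtain the factors by shortening broken geodesics as in [21], and we avoid saddle points by the argument of [22].

*Step 1: a shortening flow.* For a chain $\mathbf g=(g_1,\dots,g_q)\in SO(m)^q$, put $g_0=I$ and

$$\mu(\mathbf g)=\max_i|g_{i-1}^{-1}g_i|,\qquad\mathcal M=\{\mathbf g:\mu(\mathbf g)<1\}.$$

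Sampling the homotopy finely gives a multiple $q$ of nine and a continuous map $\mathbf g:\mathcal Y\to\mathcal M$ with $g_q=O$.

On $\mathcal M$, let $X_i=\log(g_{i-1}^{-1}g_i)$, with the conventions $X_0=X_1$ and $X_{q+1}=X_q$. Consider

$$\dot g_i=g_i(X_{i+1}-X_i).\tag{11}$$

This flow fixes $g_q$. For each fixed $g_q$, it is the negative gradient flow of the analytic function $\frac12\sum_{i=1}^q\|X_i\|_F^2$ in the Frobenius metric. After a short time $t$, the step $g_{i-1}^{-1}g_i$ becomes

$$e^{tX_{i-1}}e^{(1-2t)X_i}e^{tX_{i+1}}+O(t^2).$$

Its angle is at most $\mu+O(t^2)$, so $\mu$ is nonincreasing. Every forward orbit therefore stays in a compact subset of $\mathcal M$.

By Łojasiewicz's theorem [23], a relatively compact orbit of an analytic gradient flow converges to one equilibrium. The equilibria of (11) have the form $g_i=e^{iX/q}$ with $\|X\|=q\mu$. Call such an equilibrium *long* if $\|X\|>4\pi$.

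*Step 2: long equilibria have more than $m$ unstable directions.* Along $e^{tX}$, the curvature operator is parallel and equals $-\frac14\operatorname{ad}_X^2$ [21, §§20–21]. Each pair $\pm\mathrm i\omega$ of nonzero eigenvalues of $\operatorname{ad}_X$ thus gives two parallel directions. In each of them, the Jacobi equation on one segment is $\xi''+\chi^2\xi=0$, where $\chi=\omega/(2q)<1$. Summing the second variations of the segments gives the Hessian block

$$\frac{2\chi}{\sin\chi}\Big(\cos\chi\sum_i\xi_i^2-\sum_i\xi_i\xi_{i+1}\Big),\qquad\xi_0=\xi_q=0.$$

Its eigenvalues are positive multiples of $\cos\chi-\cos(j\pi/q)$, for $1\le j<q$. Each $\omega$ therefore contributes $2\,\#\{j\ge1:2\pi j<\omega\}$ negative eigenvalues.

Let $a_1\ge\dots\ge a_{\lfloor m/2\rfloor}\ge0$ be the rotation rates of $X$. The values of $\omega$ are $a_i\pm a_j$ for $i<j$, together with the $a_i$ when $m$ is odd. Suppose that $a_1>4\pi$. Then each $a_1+a_j$ contributes at least four, and so does $a_1$ when $m$ is odd. The total is at least $2m-2$ for odd $m$ and $2m-4$ for even $m$. This exceeds $m$ unless $m=4$. For $m=4$, either $a_1-a_2>2\pi$ or $a_1+a_2>6\pi$, so the total is at least six.

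The linearization of (11) is block triangular, with the negative Hessian as one block. At a long equilibrium it thus has at least $m+1$ positive eigenvalues.

*Step 3: avoiding long equilibria.* Apply the center-stable manifold theorem [24, Thm. III.7] to the time-one map. Each long equilibrium has a neighborhood in which the points whose forward iterates never leave lie in a $C^1$ submanifold of codimension at least $m+1$. Countably many of these neighborhoods cover the long equilibria. The time-$k$ maps are local diffeomorphisms. Hence the chains that converge to a long equilibrium lie in a countable union $\mathcal B$ of $C^1$ submanifolds of codimension at least $m+1$.

Approximate $\mathbf g$ by a smooth map $\tilde{\mathbf g}$ on a neighborhood of $\mathcal Y$. Consider the constants $\mathbf c\in SO(m)^q$ for which $\tilde{\mathbf g}(y)\mathbf c\in\mathcal B$ for some $y$. They lie in the image of $(y,\mathbf b)\mapsto\tilde{\mathbf g}(y)^{-1}\mathbf b$, with $\mathbf b\in\mathcal B$. The domain is a countable union of manifolds of dimension less than $\dim\mathcal M$, so the image has measure zero.

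Choose $\mathbf c$ near the identity and outside this image. We obtain a continuous family of chains in $\mathcal M\setminus\mathcal B$ with $|g_q(y)^{-1}O(y)|<0.01\pi$.

Under (11), each chain in this family eventually satisfies $q\mu<4.2\pi$. Since $\mu$ is nonincreasing and $\mathcal Y$ is compact, one time works for all $y$. At that time, set

$$O_i=g_{(i-1)q/9}^{-1}\,g_{iq/9}\quad(i\le8),\qquad O_9=g_{8q/9}^{-1}\,O.$$

Then $|O_i|<4.2\pi/9+0.01\pi<\pi/2$. ∎

## Appendix B: Proof of Theorem 3

The idea is to let the encoder recover the last command sent to an inner feedback law. Problem (3) then acts as a reference governor for that law.

Put $d=\bar d$. In this proof, $h$ denotes the history of memory $d$, while the encoder reads one more sample. Since $\mathcal Y$ is convex, Lemmas 3 and 4 give a law $u=\alpha_1(h)+Lr$ with $L$ invertible. Shrink $\mathcal Y'$ so that its steady pairs lie in $\operatorname{int}(\mathcal X\times\mathcal U)$.

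**Step 1: joining the inner law to $\kappa$.** Let $\mathcal X_1$ be the compact set formed by $x^\circ$ and the $\kappa$-trajectories from $\mathcal X_0$. Let $\mathcal H$ be the set of histories with all states in $\mathcal X_1$ and $u_i=\kappa(x_i)$. Put $\mathcal E=h_e(\mathcal Y')$ and $h^\circ=h_e(y^\circ)$. The only fixed point of the $\kappa$-loop in $\mathcal X_1$ is $x^\circ$, so $\mathcal H\cap\mathcal E=\{h^\circ\}$.

We seek a smooth $\alpha$ that equals $\kappa(x_0)-Ly^\circ$ on $\mathcal H$ and agrees with $\alpha_1$ to first order on $\mathcal E$. Partitions of unity preserve both conditions, so local solutions suffice. Away from $\mathcal H$, use $\alpha_1$. Away from $\mathcal E$, use

$$\alpha_2(h)=\kappa(x_0)-Ly^\circ-\sum_{i=1}^d\Gamma_i(y^\circ)(u_i-\kappa(x_i)).$$

It remains to treat a neighborhood of $h^\circ$. The difference $\alpha_2-\alpha_1$ and its Jacobian vanish at $h^\circ$. The map $y\mapsto u_e(y)-\kappa(x_e(y))$ has Jacobian $M(y^\circ)$ at $y^\circ$, so it has a local inverse $\iota$. Put $\hat y(h)=\iota(u_1-\kappa(x_1))$ and use

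$$\alpha_1(h)+(\alpha_2-\alpha_1)\big(h-h_e(\hat y(h))+h^\circ\big).$$

On $\mathcal H$ we have $\hat y=y^\circ$, so this equals $\alpha_2$. On $\mathcal E$ the argument of the second term is $h^\circ$, so that term vanishes to first order.

With this $\alpha$, the law $u=\alpha(h)+Lr$ retains the conclusion of Lemma 4. For $r=y^\circ$ it reproduces $\kappa$ from every initial history in the theorem.

**Step 2: slowly varying commands.** Let $\Phi_r$ be the history update under this law. Let $\mathcal D$ be the set of pairs $(h,r)$, with $r\in\mathcal Y'$, whose trajectory under constant $r$ converges to $h_e(r)$ and keeps all state-input pairs in $\operatorname{int}(\mathcal X\times\mathcal U)$.

The equilibrium Jacobians form a compact set of Schur matrices. Hence some tube $\|h-h_e(r)\|\le\varrho$ lies in $\mathcal D$, and on it

$$\|\Phi_r^j(h)-h_e(r)\|\le c_0\rho^j\|h-h_e(r)\|,\qquad0<\rho<1.\tag{12}$$

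Every point of $\mathcal D$ enters the open tube in finite time. Thus $\mathcal D$ is relatively open, and (12) holds on each compact subset of $\mathcal D$ after increasing $c_0$.

Let $\mathcal C_0$ be the union of the constant-command trajectories from the tube and from the initial pairs $(h(0),y^\circ)$. It is a compact subset of $\mathcal D$. Choose a compact neighborhood $\mathcal C$ of it in $\mathcal D$. Constant-command trajectories from $\mathcal C$, and their limits, keep a distance $\mu_0>0$ from the boundaries of $\mathcal X$ and $\mathcal U$.

Choose $J$ such that $c_0\rho^J\le\frac12$ and such that $J$ steps map $\mathcal C_0$ into the tube of radius $\varrho/2$. Now let

$$h(k+1)=\Phi_{r(k+1)}(h(k)),\qquad r(k)\in\mathcal Y',\qquad r(0)=y^\circ,$$

with increments $\delta(k)=r(k+1)-r(k)$ of norm at most $\bar\delta$. Over $J$ steps from $\mathcal C_0$, the deviation from the constant-command trajectory is at most a constant times the largest increment. For small $\bar\delta$, the pair $(h,r)$ therefore stays in $\mathcal C$ and returns to the tube every $J$ steps. Moreover, $E(k)=\|h(k)-h_e(r(k))\|$ satisfies

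$$E(k+j)\le c_0\rho^jE(k)+c_1\max_{k\le i<k+J}\|\delta(i)\|\tag{13}$$

for all multiples $k$ of $J$ and all $0\le j\le J$.

**Step 3: the Koopman model.** An encoder of memory $d+1$ can compute

$$r(k):=L^{-1}\big(u(k-1)-\alpha(h(k-1))\big).$$

Whatever input is applied, $u(k)=\alpha(h(k))+Lr(k+1)$. The initialization gives $r(0)=y^\circ$.

Extend $x_e,u_e$ smoothly from a neighborhood of $\mathcal Y'$ to $\mathbb R^m$. Consider the state-input pair reached $j$ steps after $h(k)$ under the constant command $r=r(k)$. Let $e_j=(e_j^x,e_j^u)$ be its deviation from $(x_e(r),u_e(r))$. For an integer $T\ge2$, define

$$\psi=(p,q,e_0,\dots,e_{T-1},b),\qquad p=x_e(r),\quad q=u_e(r),\quad b=u_e(r)-u(k-1).$$

Set $C_xz=p+e_0^x$ and $Kz=q+e_0^u$. Then $C_x\psi=x$ and $K\psi=\alpha(h)+Lr$. With $\delta=L^{-1}(u-Kz)$, the linear model is

$$\begin{aligned}&p^+=p+C^\dagger\delta,\qquad q^+=q,\qquad b^+=L\delta-e_0^u,\\&e_j^+=e_{j+1}\quad(j<T-1),\qquad e_{T-1}^+=0.\end{aligned}\tag{14}$$

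On the plant, $\delta=r(k+1)-r(k)$. The error $w$ is a smooth function of $(h,r,\delta)$. At $\delta=0$, its only nonzero block is the omitted deviation $e_T$. Thus $w=0$ at steady states. By (12),

$$\|w\|\le c_2\rho^T+c_T\|\delta\|\tag{15}$$

for $(h,r)\in\mathcal C$ and $\|\delta\|\le\bar\delta$, where $c_2>0$ does not depend on $T$.

Let $\mathcal W$ be the ball of radius $w_0=2c_2\rho^T$ about the origin. The matrix $A+BK$ is (14) with $\delta=0$, so $\|A+BK\|\le1$. Also $\|C_x\|=\|K\|=\sqrt2$. Put $N=T+1$, and fix $T$ so large that

$$w_0\le\bar w,\qquad\sqrt2\,Nw_0<\mu_0/2.$$

Every constraint in (3c) is then tightened by less than $\mu_0/2$.

**Step 4: solving the optimization problem.** With $Q_x$ from (5), take

$$R=\tfrac12L^{-\top}L^{-1},\qquad Q=\operatorname{diag}(Q_x,I,\dots,I,R),\qquad S=sI.$$

We first omit (3c) and allow an arbitrary initial vector $\bar z(0)=(p,q,e_0,\dots,e_{T-1},b)$. Write $\delta_j$ for the predicted values of $\delta$, and put $\bar r_j=C\bar p(j)$. Then $\bar r_{j+1}=\bar r_j+\delta_j$.

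A steady state of (14) has $\delta=0$, $b=0$ and all $e_j=0$. The terminal conditions therefore reduce to $\delta_T=0$, $u_s=q$ and $y_s=\bar r_T$. For $j<T$,

$$\bar u(j)-u_s=L\delta_j+e_j^u,\qquad\bar b(j+1)=L\delta_j-e_j^u.$$

By the parallelogram law, the costs of these two terms add up to $\|\delta_j\|^2$ plus a constant. Also $\bar p(j)-p_s=C^\dagger(\bar r_j-y_s)$. Up to a constant, the total cost is

$$\sum_{j=0}^{T-1}\big(\|\bar r_j-y_s\|^2+\|\bar r_{j+1}-\bar r_j\|^2\big)+s\|y_s-y_t\|^2.$$

For fixed $y_s$, the unique minimizer has the form $\bar r_j-y_s=\sigma_j(\bar r_0-y_s)$. The scalars $\sigma_j$ depend only on $T$, with $\sigma_0=1$ and $\sigma_T=0$. Clipping them to $[0,1]$ cannot increase the cost, so $\sigma_j\in[0,1]$. Stationarity gives $3\sigma_1=1+\sigma_2$, so $\sigma_1\le2/3$.

The minimal value of the sum is $\gamma\|\bar r_0-y_s\|^2$ for some $\gamma\ge1$. With $\eta=s/(s+\gamma)$, minimizing over $y_s\in\mathcal Y$ yields

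$$y_s=\Pi\big((1-\eta)\bar r_0+\eta y_t\big),\qquad\bar r_1=\sigma_1\bar r_0+(1-\sigma_1)y_s=:\Lambda(\bar r_0,y_t).\tag{16}$$

The map $\Lambda(\cdot,y_t)$ is a contraction of $\mathbb R^m$ with factor $\lambda=1-(1-\sigma_1)\eta$. It preserves $\mathcal Y$ and fixes $\Pi(y_t)$. If $\bar r_0\in\mathcal Y$, then

$$\|\bar r_j-\bar r_0\|\le\|y_s-\bar r_0\|\le s\|y_t-\bar r_0\|.\tag{17}$$

**Step 5: the closed loop.** Suppose that $(h(k),r(k))\in\mathcal C$ and $r(k)\in\mathcal Y$. Then $\bar r_0=r(k)$. By (17), each pair constrained in (3c) is within $O(s)$ of a point on the constant-command trajectory, or of its limit. This bound is uniform over $y_t\in\mathcal R$.

Fix $s$ so small that these deviations are below $\mu_0/4$, that $\|\delta_0\|\le\bar\delta/2$, and that $c_T\|\delta_0\|\le c_2\rho^T$. The minimizer of Step 4 then satisfies (3c), so it solves (3). Consequently,

$$r(k+1)=\Lambda(r(k),y_t(k))\in\mathcal Y.$$

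Step 2 continues the induction, which proves (i). Inequality (15) proves (ii). For an eventually constant reference, $r(k)\to\Pi(y_t)$ geometrically. Then (13) proves (iii).

**Step 6: approximate encoders.** Step 4 holds for every $\bar z(0)$, and its minimizer is Lipschitz in $\bar z(0)$. An encoder error of size $\epsilon$ therefore gives

$$r(k+1)=\Lambda(r(k),y_t(k))+\omega(k),\qquad\|\omega(k)\|\le c_3\epsilon.$$

Hence $r(k)$ stays within $c_3\epsilon/(1-\lambda)$ of the unperturbed command sequence. For small $\epsilon$, it remains in $\mathcal Y'$ with increments at most $\bar\delta$, and the deviations in Step 5 remain below $\mu_0/2$. The same induction proves (i). It also keeps the history in the set on which the approximation is valid.

For an eventually constant reference, both $\limsup\|r(k)-\Pi(y_t)\|$ and $\limsup\|\delta(k)\|$ are $O(\epsilon)$. Inequality (13) now gives (iv). ∎

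## Appendix C: Proof of Theorem 4

Suppose that a controller settles with a small offset $\varepsilon>0$. The set $\Omega=\operatorname{int}\mathcal Y$ is connected. Let $\Omega_\varepsilon$ consist of the points whose closed disc of radius $3\varepsilon$ lies in $\Omega$. We take $\varepsilon$ small enough that $\Omega_\varepsilon$ is nonempty.

By Lemma 2, $\partial\beta$ is invertible on $\phi(\mathcal Y)$. Since $\phi$ is continuous, the inverse function theorem shows that it is $C^1$ on $\Omega$, with

$$\Delta(\phi(y),1)\,M(\phi(y))\,\partial\phi(y)=L.\tag{18}$$

If $L$ were singular, $\phi$ would be constant along a segment of length $6\varepsilon$. This contradicts $\|\phi(y)-y\|\le\varepsilon$. Thus $\det\partial\phi$ is nonzero and has constant sign on $\Omega$.

Fix $y\in\Omega_\varepsilon$. The straight homotopy to the identity shows that $\phi$ has Brouwer degree one on the $3\varepsilon$-disc about $y$, at the value $\phi(y)$. Hence $\det\partial\phi>0$, and $y$ is the only preimage of $\phi(y)$ in that disc. The complex quotient

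$$\frac{\phi(y+tv)-\phi(y)}{tv},\qquad\|v\|=1,\quad0<t\le3\varepsilon,$$

is therefore nonzero. It extends continuously to $(\partial\phi(y)v)/v$ at $t=0$. At $t=3\varepsilon$ it lies within $2/3$ of one. It thus has a continuous argument $\omega(y,t,v)$ with $|\omega(y,3\varepsilon,v)|<\pi/2$.

**Case (a).** For small $\varepsilon$, the given closed curve lies in $\Omega_\varepsilon$. The vector $\partial\phi\,\mathbf e$ has the continuous argument $\omega(y,0,\mathbf e)$, so $\partial\phi$ is null-homotopic along the curve. The same holds for $\Delta(\phi,1)$ by Lemma 2, and hence for $M\circ\phi$ by (18). The straight homotopy from $\phi$ to the identity stays in $\Omega$. Thus $M$ and $G$ have winding number zero along the curve, a contradiction.

**Case (b).** Take any circle of diameter $3\varepsilon$ in $\Omega_\varepsilon$, and let $y$ maximize $\operatorname{Re}\phi$ on it. Move $y'$ along the circle from the antipode of $y$ to $y$. The nonzero difference $\phi(y')-\phi(y)$ stays in a closed half-plane, so its argument changes by at most $\pi$. The argument of $y'-y$ changes by $\pi/2$. Hence $|\omega(y,0,v)|<2\pi$ for a tangent direction $v$.

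An invertible planar matrix maps half-turns monotonically to half-turns. Since $\det\partial\phi>0$, the function $\omega(y,0,\cdot)$ varies by less than $\pi$. Therefore

$$|\omega(y,0,\mathbf e)|<3\pi\tag{19}$$

at some point of every such circle.

On $\Omega_\varepsilon$, define a continuous argument $\tilde\theta(y)$ of $M(\phi(y))\,\partial\phi(y)\mathbf e$ as follows. Start from $\theta(\phi(y))$, and follow the argument of $M(\phi(y))v$ while $v$ turns from $\mathbf e$ through the angle $\omega(y,0,\mathbf e)$. Wherever (19) holds,

$$|\tilde\theta(y)-\theta(\phi(y))|<3\pi.$$

By (18) and Lemma 2, $\tilde\theta$ is within $\nu\pi$ of a constant on each component of $\Omega_\varepsilon$.

Choose two points of $\Omega$ at which $\theta$ differs by more than $2\pi(\nu+3)$. For small $\varepsilon$, the circles of diameter $3\varepsilon$ about them lie in one component of $\Omega_\varepsilon$. At points of these two circles where (19) holds, the values of $\theta\circ\phi$ differ by at most $2\pi(\nu+3)$. For small $\varepsilon$, this contradicts the continuity of $\theta$.

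The required smallness of $\varepsilon$ depends on the controller only through $\nu$. Only finitely many values of $\nu$ satisfy (b), so one $\varepsilon_0$ serves for all controllers. ∎
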